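# Expressiveness versus Efficiency of the Universal Regular Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal regular kernel of Kontorovich (2007) compares two strings by counting the finite automata that accept both. It makes every regular language linearly separable, and it can be approximated by sampling. Kontorovich conjectured that exact evaluation is intractable and suggested that it is #P-complete. We prove that it is #P-complete over every fixed alphabet with $s\ge 2$ letters.

We also determine the running time that the problem requires. The $n$-state automata accepting two given strings can be counted in time $n^{(s-1)n+o(n)}$ times the input length. Under the Strong Exponential Time Hypothesis the constant $s-1$ cannot be lowered.

We then consider whether a learning algorithm could use the kernel without evaluating it, and show that computing a single prediction of the kernel Perceptron algorithm is already #P-hard. Our construction also shows that it is #P-hard to compute the expected number of fixed points of a word in two random permutations.

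## 1. Introduction

One approach to learning a regular language is to map strings into a feature space and look for a separating hyperplane. Kontorovich (2007) showed that a single feature space serves for all regular languages, and Kontorovich and Nadler (2009) developed this into a general framework for learning discrete concepts. The features are the automata themselves. The basic operation is therefore to compute $K_n(x,y)$, the number of $n$-state automata that accept both $x$ and $y$.

Kontorovich (2007, Section 5) gave a Monte Carlo approximation for $K_n$ and left its exact complexity open. He considered #P-completeness likely, but noted that the symmetry of the problem might allow an efficient algorithm. This symmetry is the main obstacle to a reduction. The count ranges over all automata, the input cannot refer to a state by name, and the only constraints are two strings over a fixed alphabet. In this paper we settle the question.

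### 1.1 Background: Automata, the Regular Kernel and Perceptron

Fix an alphabet $\Sigma$ of size $s$. Hidden constants may depend on $s$. We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$.

#### 1.1.1 The Regular Kernel

A *table* $\delta$ on a finite set of states assigns to each letter a map from states to states. We write $qx$ for the state reached from $q$ by reading the string $x$, so maps are composed from left to right. The set $\mathrm{DFA}(n)$ consists of all pairs $(\delta,F)$ where $\delta$ is a table on $\{1,\dots,n\}$ and $F$ is a set of accepting states. The start state is $q_0=1$. There are $D_n=2^n n^{sn}$ such automata, and $K_n(x,y)$ counts those that accept both $x$ and $y$. The *universal regular kernel* is

$$K(x,y)=[x=y]+\sum_{N=1}^{\min(|x|,|y|)}K_N(x,y).$$

When $n$ is part of the input it is written in unary. Both $K_n$ and $K$ then belong to #P. Hardness always refers to polynomial time Turing reductions.

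Let $p_n(x,y)$ be the probability that $q_0x=q_0y$ in a uniformly random $n$-state table. Averaging over $F$ gives

$$K_n(x,y)=\tfrac14 D_n\,\bigl(1+p_n(x,y)\bigr). \tag{1}$$

In particular $D_n/4\le K_n\le D_n/2$. Hence $O(1/\gamma^2)$ random automata suffice to estimate $K_n$ with relative error $\gamma$ (Kontorovich, 2007).

#### 1.1.2 Perceptron

Kernel Perceptron receives a sequence of strings with labels in $\{-1,1\}$ and stores each labeled example on which it makes a mistake. The *score* of a string $z$ is the sum of $L\cdot K(x,z)$ over the stored examples $\langle x,L\rangle$, counted with multiplicity. The algorithm predicts $1$ if the score is nonnegative and $-1$ otherwise.

### 1.2 Our Results

All three results hold for every fixed $s\ge2$. For $s=1$ the kernel is computable in polynomial time.

**Result 1:** (see Theorem 6) Computing $K_n$ is #P-complete, and so is computing $K$. The problem remains #P-hard if one counts only minimal automata or only permutation automata.

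The closest earlier hardness result that we know concerns semigroup identities. Deciding whether two strings act identically in all $n$-state tables is coNP-complete for each $n\ge3$ (Almeida, Volkov, & Goldberg, 2009; Klíma, 2012; see also Bulatov, Karpova, Shur, & Startsev, 2016). By (1), this makes $K_n$ NP-hard when the alphabet grows with the input. Those results say nothing about a fixed alphabet, which is the setting of the conjecture, since for fixed $n$ and $s$ there are only constantly many automata.

**Result 2:** (see Theorems 1 and 8) $K_n(x,y)$ can be computed in time $n^{(s-1)n}2^{O(n)}(1+|x|+|y|)$. Under the Strong Exponential Time Hypothesis it cannot be computed in time $n^{(s-1-\epsilon)n}\,\mathrm{poly}(|x|+|y|)$ for any $\epsilon>0$.

A learner needs only the sign of a sum of kernel values, and the coefficients of that sum are chosen by the learner itself. Result 1 therefore does not rule out an efficient simulation of the learner. Our last result does so for Perceptron.

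**Result 3:** (see Theorem 9) Computing the prediction of kernel Perceptron with the kernel $K$ is #P-hard, even for example sequences labeled by a finite language.

Our plan comes from the proof by Khardon, Roth, and Servedio (2005) that Winnow is #P-hard to simulate over all monotone conjunctions. They identify features with the truth assignments of a monotone 2-CNF formula. A short sequence of examples then leaves equal weight on the satisfying assignments and negligible weight on the others, and one test example adds up the weights. Slack variables force the required updates, and further examples move the sum next to the threshold.

Their argument depends on Winnow's multiplicative update, and Perceptron is easy to run over the same features. We observe that when the features are automata, the examples themselves supply the multiplication, because concatenating strings multiplies transition matrices. A linear combination of polynomially many examples can then select the satisfying assignments. The main work is to make this combination vanish on every automaton that does not have a prescribed structure. On the remaining automata we evaluate the formula by the commutator method of Barrington (1989).

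## 2. Computing the Kernel by Enumeration

We begin with a routine upper bound, which Section 4.1 shows to be essentially optimal.

**Theorem 1** *$K_n(x,y)$ can be computed in time $n^{(s-1)n}2^{O(n)}(1+|x|+|y|)$. For $s=1$ it can be computed in polynomial time.*

**Proof:** Call a table on $\{1,\dots,v\}$ *canonical* if breadth-first search from $q_0$, with the letters in a fixed order, discovers all the states in the order $1,\dots,v$. Such a table is determined by the set of $v-1$ transitions that discover new states, together with the targets of the other $(s-1)v+1$ transitions. We can thus list the canonical tables by testing at most $2^{sv}v^{(s-1)v+1}$ candidates.

Each canonical table on $v\le n$ states is the renumbered reachable part of exactly $\frac{(n-1)!}{(n-v)!}\,n^{s(n-v)}$ tables on $n$ states. Running $x$ and $y$ on every canonical table therefore gives $p_n(x,y)$, and (1) gives $K_n(x,y)$. For $s=1$ a canonical table is a path followed by one arbitrary transition, so there are only $v$ of them on $v$ states. □

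## 3. Selecting Automata with Few Examples

From now on $\Sigma=\{a,b_1,\dots,b_h\}$, where $h=s-1\ge1$, and we write $b=b_1$.

A *string polynomial* is a finite sum $f=\sum_x\alpha_x x$ with rational coefficients. Multiplication is induced by concatenation, and $1$ denotes the empty string. Given a table $\delta$, let $x(\delta)$ be the matrix that acts on the unit row vectors by $e_q\,x(\delta)=e_{qx}$, and let $f(\delta)=\sum_x\alpha_x\,x(\delta)$. Then $(fg)(\delta)=f(\delta)g(\delta)$. If $\mathbf 1_F$ is the indicator row vector of $F$, then

$$\sum_x\alpha_x\,[(\delta,F)\text{ accepts }x]=e_{q_0}\,f(\delta)\,\mathbf 1_F^{\top}. \tag{2}$$

The left side is the weight that the examples $x$, with coefficients $\alpha_x$, place on the feature $(\delta,F)$.

We next specify the features that will represent truth assignments. Let $m\ge3$ be odd, let $n=m+2$, and let $V=\{2,\dots,n-1\}$. A *cycle assignment* is a tuple $\pi=(\pi_1,\dots,\pi_h)$ of $m$-cycles on $V$. A *cycle formula* $\Psi$ consists of $m$, in unary, and a CNF formula in the variables $[u\pi_j=v]$, where $u,v\in V$ and $1\le j\le h$. Let $\#\Psi$ be the number of cycle assignments that satisfy $\Psi$.

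The *standard table* $\delta_\pi$ has state set $\{0,\dots,n-1\}$. The letter $a$ adds $1$ modulo $n$. The letter $b_j$ exchanges $0$ and $1$ and acts as $\pi_j$ on $V$. Put

$$\eta=e_0-e_1,\qquad Q=\tfrac12\eta^{\top}\eta,\qquad \lambda(X)=\tfrac12\,\eta X\eta^{\top}.$$

For every $n\times n$ matrix $X$ we then have

$$QXQ=\lambda(X)\,Q. \tag{3}$$

Two tables are *isomorphic* if they differ only in the names of their states.

**Theorem 2** *Given a cycle formula $\Psi$, one can compute in polynomial time a string polynomial $f=\sum_x\alpha_xx$, written out term by term, with the following properties.*

1. *If $\pi$ satisfies $\Psi$, then $f(\delta_\pi)=Q$.*
2. *If $\delta$ has at most $n$ states and is not isomorphic to $\delta_\pi$ for any $\pi$ satisfying $\Psi$, then $f(\delta)=0$.*
3. *Every string in $f$ is longer than $n$, and $\sum_x|\alpha_x|\le2^{O(n)}$.*

We need two lemmas. The first detects a long cycle. A pair of strings can do this using exponents such as $\mathrm{lcm}(1,\dots,n-1)$, as in the identities of Bulatov et al. (2016), but such strings are exponentially long. A linear combination needs only polynomial length. For $\ell\in\{m,n\}$ let

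$$P_\ell(t)=t^{\ell n^2}\prod_{1\le j\le n,\ j\ne\ell}\bigl(2-t^j-t^{-j}\bigr).$$

This is an integer polynomial of degree $O(n^3)$ that is divisible by $t^n$. The absolute values of its coefficients sum to at most $4^n$, and it can be expanded in polynomial time.

**Lemma 3** *Let $\delta$ have at most $n$ states, let $q$ be a state, and let $c$ be a letter.*

1. *If the path $q,qc,qc^2,\dots$ ends in a cycle whose length is not $\ell$, then $e_q\,P_\ell(c)(\delta)=0$.*
2. *If $q$ lies on a $c$-cycle of length $\ell$, then $e_q\,P_\ell(c)(\delta)$ is supported on that cycle, and its entry at $qc^i$ is $\frac1\ell\sum_{\zeta^\ell=1}P_\ell(\zeta)\zeta^{-i}$.*
3. *We have $P_\ell(\zeta)\ge0$ for every $\ell$-th root of unity $\zeta$, and $P_\ell(\zeta)>0$ if $\zeta$ is primitive.*

**Proof:** If the cycle has length $j\ne\ell$, then $qc^{n+j}=qc^n$, and $t^n(t^j-1)$ divides $P_\ell$. This gives part 1.

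In part 2, the entry at $qc^i$ is the sum of the coefficients of $P_\ell$ at exponents congruent to $i$ modulo $\ell$. This equals the stated average over roots of unity.

For part 3, note that $P_\ell(\zeta)=\prod_{j\ne\ell}|1-\zeta^j|^2$. Since $2\ell>n$, no index $j$ in the product is a multiple of $\ell$. □

The second lemma applies Barrington's (1989) method to the standard tables.

**Lemma 4** *For every permutation $\tau$ of $\{0,\dots,n-1\}$, one can compute in polynomial time a string $\langle\tau\rangle$ of length at most $n^3$ that acts as $\tau$ in every standard table. Given $\Psi$, one can compute in polynomial time a string $W$ that acts in $\delta_\pi$ as the cycle $(0\ 1\ 2)$ if $\pi$ satisfies $\Psi$, and as the identity otherwise.*

**Proof:** Since $m$ is odd, $b^m$ acts as $(0\ 1)$. Hence $a^{n-i}b^ma^i$ acts as $(i\ \ i{+}1)$. Every permutation is a product of at most $n^2/2$ adjacent transpositions, which gives $\langle\tau\rangle$.

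Say that a string *$\rho$-computes* a formula, where $\rho$ is a 3-cycle, if it acts in $\delta_\pi$ as $\rho$ when the formula holds for $\pi$, and as the identity otherwise. All 3-cycles are conjugate. We can therefore replace $\rho$ by any other 3-cycle by passing from a string $U$ to $\langle\tau^{-1}\rangle U\langle\tau\rangle$ for a suitable $\tau$.

The string $b_j^{2m-1}\langle(0\ u)\rangle\,b_j$ acts as the transposition $(1\ \ u\pi_j)$. Consider

$$\Bigl(b_j^{2m-1}\langle(0\ u)\rangle\,b_j\,\langle(0\ v)\rangle\Bigr)^2 .$$

If $u\pi_j\ne v$, the two transpositions are disjoint and this string acts as the identity. If $u\pi_j=v$, it acts as a fixed 3-cycle on $\{0,1,v\}$. So it computes the variable $[u\pi_j=v]$.

If $U$ $\rho$-computes a formula, then $U\langle\rho^{-1}\rangle$ $\rho^{-1}$-computes its negation. For a conjunction $\Psi_1\wedge\Psi_2$, let $\rho_1=(0\ 1\ 2)$ and $\rho_2=(2\ 3\ 4)$. Concatenate four strings that compute $\Psi_1,\Psi_2,\Psi_1,\Psi_2$ with the cycles $\rho_1,\rho_2,\rho_1^{-1},\rho_2^{-1}$ respectively. The result acts as $\rho_1\rho_2\rho_1^{-1}\rho_2^{-1}=(1\ 2\ 4)$ if both formulas hold, and as the identity otherwise.

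Formulas with no clause or with an empty clause are trivial. Any other CNF with $S$ occurrences of literals can be written with negations and at most $2\lceil\log_2S\rceil$ levels of binary conjunctions. Each level multiplies the length by at most four and adds $O(n^3)$. Hence $|W|=O(S^4n^3)$. □

**Proof of Theorem 2:** Let

$$R_j=\tfrac12\bigl(b_j^{2m}-b_j^{3m}\bigr),\qquad \sigma=\langle(1\ 2)\rangle,$$

and let $W$ be given by Lemma 4. Let $X_1,\dots,X_r$ be the following string polynomials, which we call *tests*:

- $a$ and $P_n(a)$;
- $\sigma P_m(b_j)\sigma$ for $1\le j\le h$;
- $R_j$ and $4R_j-1$ for $2\le j\le h$;
- $1-W$.

Define

$$g=R_1X_1R_1X_2R_1\cdots R_1X_rR_1 .$$

The number of factors depends only on $h$, so $g$ can be expanded in polynomial time. In Stages 1 to 3 we assume that $\delta$ has at most $n$ states and that $g(\delta)\neq0$, and we show that $\delta$ is isomorphic to a standard table. Under this assumption every product of consecutive factors of $g$ is nonzero at $\delta$.

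**Stage 1: Forcing the long cycles.** Since $P_n(a)(\delta)\ne0$, Lemma 3 shows that $a$ has a cycle of length $n$. Thus $\delta$ has exactly $n$ states and $a$ permutes them cyclically. Since $P_m(b_j)(\delta)\ne0$, each $b_j$ has a cycle of length $m=n-2$.

**Stage 2: Forcing the transpositions.** Suppose that $b_j$ does not exchange the two states outside its $m$-cycle. Then all its cycles have length $1$ or $m$, and every state reaches a cycle within two steps. So $b_j^{2m}$ and $b_j^{3m}$ act identically and $R_j(\delta)=0$, a contradiction.

Hence $b_j$ exchanges two states $u_j$ and $v_j$. Now $b_j^{2m}$ acts as the identity and, as $m$ is odd, $b_j^{3m}$ acts as $(u_j\ v_j)$. Writing $\eta_j=e_{u_j}-e_{v_j}$, we obtain

$$R_j(\delta)=\tfrac12\eta_j^{\top}\eta_j .$$

**Stage 3: Aligning the letters.** Since $(R_1aR_1)(\delta)\ne0$ and $a$ has no fixed point,

$$0\ne\eta_1\,a(\delta)\,\eta_1^{\top}=-[u_1a=v_1]-[v_1a=u_1].$$

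We can therefore name the states $0,\dots,n-1$ so that $a$ adds $1$ and $\{u_1,v_1\}=\{0,1\}$. With these names $R_1(\delta)=Q$, and (3) gives

$$g(\delta)=\Bigl(\prod_{i=1}^r\lambda\bigl(X_i(\delta)\bigr)\Bigr)Q. \tag{4}$$

For $j\ge2$ we have $\lambda(R_j(\delta))=\frac14(\eta\eta_j^\top)^2$. This is $0$, $\frac14$ or $1$, according as $\{u_j,v_j\}$ shares zero, one or two states with $\{0,1\}$. The test $R_j$ excludes the first case, and the test $4R_j-1$ excludes the second. So every $b_j$ exchanges $0$ and $1$, and the table is standard.

**Stage 4: Evaluating the formula.** Equation (4) holds for every standard table $\delta_\pi$, since $R_1(\delta_\pi)=Q$. We compute its factors, omitting the argument $\delta_\pi$. We have $\lambda(a)=-\frac12$, $\lambda(R_j)=1$ and $\lambda(4R_j-1)=3$. By Lemma 3,

$$\lambda\bigl(P_n(a)\bigr)=\frac1{2n}\sum_{\zeta^n=1}P_n(\zeta)\,|1-\zeta|^2>0 .$$

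Next, $\eta\sigma=e_0-e_2$. State $0$ lies on a $b_j$-cycle of length $2\ne m$, and state $2$ lies on the $m$-cycle. So Lemma 3 gives

$$\lambda\bigl(\sigma P_m(b_j)\sigma\bigr)=\frac1{2m}\sum_{\zeta^m=1}P_m(\zeta)>0 .$$

None of these values depends on $\pi$. Finally, $\eta W=e_1-e_2$ if $\pi$ satisfies $\Psi$, and $\eta W=\eta$ otherwise. Thus $\lambda(1-W)$ is $\frac32$ in the first case and $0$ in the second.

It follows that $g(\delta_\pi)=\kappa\,[\pi\text{ satisfies }\Psi]\,Q$ for a nonzero constant $\kappa$. We can compute $\kappa$ in polynomial time by evaluating the tests other than $1-W$ on any one standard table. Then $f=g/\kappa$ has properties 1 and 2.

Every string in $g$ has length at least $2m>n$. Each of the $r$ factors of $\kappa$ is a nonzero multiple of $\frac12$, so $|\kappa|\ge2^{-r}$. Together with the coefficient bound for $P_\ell$, this gives property 3. □(Theorem 2)

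## 4. Computational Hardness of the Regular Kernel

The single test string $a^n$ adds up the weights that we have constructed.

**Lemma 5** *Let $f=\sum_x\alpha_xx$ be as in Theorem 2. Then $\sum_x\alpha_xK_N(x,a^n)=0$ for $N<n$, and*

$$\sum_x\alpha_xK(x,a^n)=\sum_x\alpha_xK_n(x,a^n)=2^{n-2}(n-1)!\cdot\#\Psi. \tag{5}$$

**Proof:** By (2),

$$\sum_x\alpha_xK_N(x,a^n)=\sum_{(\delta,F)\in\mathrm{DFA}(N)}[q_0a^n\in F]\;e_{q_0}f(\delta)\mathbf 1_F^\top. \tag{6}$$

For $N<n$ every term vanishes. Each string in $f$ is longer than $n$, so $K(x,a^n)=\sum_{N\le n}K_N(x,a^n)$. This gives the first equality in (5).

Let $N=n$. A table has at most one isomorphism to a standard table. Indeed, the 2-cycle of $b$ determines the pair $\{0,1\}$, and the letter $a$ then determines the name of every state. So for each $\pi$ and each $q\in\{0,\dots,n-1\}$, exactly $(n-1)!$ tables on $\{1,\dots,n\}$ are isomorphic to $\delta_\pi$ with the start state corresponding to $q$. Different pairs $(\pi,q)$ give different tables.

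Fix such a table, with $\pi$ satisfying $\Psi$, and use the standard names for its states. Since $qa^n=q$, the term in (6) is $[q\in F]\,e_qQ\mathbf 1_F^\top$. This is $0$ if $q\notin\{0,1\}$. Otherwise it is $\frac12[q\in F][1-q\notin F]$, whose sum over $F$ is $2^{n-3}$. Each satisfying $\pi$ therefore contributes $2\cdot2^{n-3}(n-1)!$, and all other tables contribute nothing. □

Like Khardon et al. (2005), we reduce from the following problem, which Valiant (1979) proved #P-hard.

**COUNTING MONOTONE 2-SAT**
**Instance:** A conjunction $\Phi$ of clauses of the form $(\xi_i\vee\xi_j)$ over Boolean variables $\xi_1,\dots,\xi_k$.
**Output:** The number of satisfying assignments of $\Phi$.

**Theorem 6** *For every fixed alphabet with at least two letters, computing $K_n(x,y)$ is #P-complete, and so is computing $K(x,y)$.*

**Proof:** We may assume that $k$ is odd, since adding an unused variable just doubles the count. Let $m=3k$. Name the elements of $V$ by pairs $(i,0),(i,1),(i,2)$, with $i$ taken modulo $k$. Using negative unit clauses, we forbid every arc of $\pi_1$ except those on the paths

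$$(i,0)\to(i,1)\to(i,2)\to(i+1,0)\qquad\text{and}\qquad(i,0)\to(i,2)\to(i,1)\to(i+1,0).$$

The pair $\{(i,1),(i,2)\}$ can be entered only from $(i,0)$, so an $m$-cycle must follow one of these two paths for every $i$. Conversely, every choice of paths gives an $m$-cycle.

Let the first path represent $\xi_i=1$. Add the clauses of $\Phi$, with each $\xi_i$ replaced by $[(i,0)\pi_1=(i,1)]$. Finally, fix $\pi_2,\dots,\pi_h$ to arbitrary $m$-cycles by unit clauses. For the resulting cycle formula $\Psi$, the number $\#\Psi$ equals the number of satisfying assignments of $\Phi$. By (5) it can be recovered from polynomially many values of $K_n$, or of $K$. □

The proof is insensitive to several choices made in the definition of the kernel. It also applies to the expected number of fixed points of a word in random permutations, whose behavior for large $n$ was studied by Nica (1994) and by Puder and Parzanchevski (2015).

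**Corollary 7** *For every fixed $s\ge2$, the following are #P-hard to compute.*

1. *The kernel $[x=y]+\sum_{N\le\min(|x|,|y|)}\omega_NK_N(x,y)$, for any positive rational weights $\omega_N$ computable in time $\mathrm{poly}(N)$.*
2. *The number of minimal automata in $\mathrm{DFA}(n)$ that accept $x$ and $y$, and likewise the number of permutation automata (those in which every letter acts bijectively).*
3. *The expected number of fixed points of a given string when its letters are replaced by independent uniformly random permutations of $n$ points.*

**Proof:** Part 1 follows from Lemma 5, since the weights only multiply (5) by $\omega_n$.

For part 2, consider an automaton whose term in (6) is nonzero. Its letters act as permutations, and by Lemma 4 they generate the full symmetric group. Its accepting set is neither empty nor the whole state set. All its states are therefore reachable and pairwise distinguishable, so it is minimal. Restricting (6) to either class of automata thus leaves the sum unchanged.

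For part 3, the number of fixed points of $x$ is the trace of $x(\delta)$, and the trace of $Q$ is $1$. Exactly $n!$ tables on $\{1,\dots,n\}$ are isomorphic to each $\delta_\pi$. Hence $\sum_x\alpha_x\,\mathbf E[\operatorname{tr}x(\delta)]=n!\cdot\#\Psi/(n!)^s$. □

### 4.1 A Tight Lower Bound on the Running Time

The Strong Exponential Time Hypothesis (SETH), which goes back to Impagliazzo and Paturi (2001), states that for every $\epsilon>0$ there is a $d$ such that satisfiability of $d$-CNF formulas on $k$ variables cannot be decided in time $O(2^{(1-\epsilon)k})$. The reduction above stores one variable in three states. To match Theorem 1 we must store almost $h\log_2n$ variables per state.

**Theorem 8** *Assume SETH, and fix $s\ge2$ and $0<\epsilon<1$.*

1. *No algorithm computes $K_n(x,y)$ in time $n^{(s-1-\epsilon)n}\,\mathrm{poly}(|x|+|y|)$.*
2. *No algorithm, given $\gamma>0$, approximates $K_n(x,y)$ with relative error $\gamma$ in time $(1/\gamma)^{1-\epsilon}\,\mathrm{poly}(n+|x|+|y|)$.*

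*If SETH is assumed for randomized algorithms, both statements hold for randomized algorithms.*

**Proof:** Either algorithm would decide whether $\#\Psi>0$ in time

$$n^{(h-\epsilon)n}\,2^{O(n)}\,\mathrm{poly}(|\Psi|). \tag{7}$$

For the first algorithm this follows from (5). For the second, take $\gamma=n^{-hn}2^{-Cn}$ with a sufficiently large constant $C$. The error in (5) is then at most $\gamma D_n\sum_x|\alpha_x|<2^{n-3}(n-1)!$, which is small enough to recover $\#\Psi$. In the randomized case we reduce the failure probability of each call by polynomially many repetitions.

Let $\Phi$ be a $d$-CNF formula on $k$ variables without repeated clauses. Fix an even integer $r\ge2h/\epsilon$. Let $B$ be the least odd integer with $hrB\lfloor\log_2B\rfloor\ge k$, and put $t=\lfloor\log_2B\rfloor$ and $m=(r+1)B$. Then $m$ is odd and

$$hn\log_2n=(1+1/r+o(1))\,k. \tag{8}$$

Divide $V$ into blocks $V_0,\dots,V_r$ of size $B$. Assign at most $t$ variables of $\Phi$ to each pair $(j,u)$ with $1\le j\le h$ and $u\in V\setminus V_r$, so that every variable is assigned to exactly one pair.

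A *labeling* $\beta$ consists of maps $\beta_j:V\setminus V_0\to\{0,1\}^t$, for $1\le j\le h$, each lexicographically nondecreasing on every block. Since $2^t\le B$, there are at most $\binom{2B-1}{B}\le4^B$ choices for each map on each block. So there are at most $4^{hm}$ labelings.

For each labeling we build a cycle formula $\Psi_\beta$. Negative unit clauses require every $\pi_j$ to map $V_{i-1}$ into $V_i$ for $1\le i\le r$. The values of the variables assigned to $(j,u)$ are read from the bits of $\beta_j(u\pi_j)$. A literal of $\Phi$ thus becomes a disjunction of at most $B$ variables $[u\pi_j=v]$, and each clause of $\Phi$ becomes a clause of $\Psi_\beta$. For fixed $d$ the size of $\Psi_\beta$ is polynomial in $k$.

If some $\Psi_\beta$ is satisfiable, then so is $\Phi$. Conversely, a satisfying assignment of $\Phi$ gives each pair $(j,u)$ a $t$-bit value, where unused bits are set to zero. Sorting the values for $u\in V_{i-1}$ defines both $\beta_j$ on $V_i$ and a bijection from $V_{i-1}$ to $V_i$. For each $j$ these bijections form $B$ disjoint paths that cover $V$. Joining the paths into one $m$-cycle $\pi_j$ gives a cycle assignment satisfying $\Psi_\beta$.

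We now try all labelings. By (7) and (8), this decides satisfiability of $\Phi$ in time

$$2^{(1-\epsilon/h)(1+1/r)k+o(k)}=O\bigl(2^{(1-\epsilon/(2h))k}\bigr).$$

The constant in the exponent does not depend on $d$, which contradicts SETH. □

## 5. Computational Hardness of Kernel Perceptron

Call a sequence of labeled strings *consistent* if no string occurs with both labels. Such a sequence is labeled according to a finite, and hence regular, language.

**REGULAR PERCEPTRON PREDICTION (RPP)**
**Instance:** A consistent sequence $S$ of labeled strings and a string $z$.
**Question:** After running on $S$, does kernel Perceptron with the kernel $K$ predict $1$ on $z$?

**Theorem 9** *For every fixed alphabet with at least two letters, RPP is #P-hard.*

**Proof:** We cannot simply present the terms of $f$ as examples. Their coefficients may be exponentially large, and Perceptron stores an example only when it makes a mistake. Instead we use RPP to compare a single kernel value with a threshold of our choice. The required updates are forced by *slack examples*, which play the role of the slack variables of Khardon et al. (2005).

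Let $n\ge5$ be odd, let $z=a^n$, and let $|x|>n$. By the proof of Theorem 6, it suffices to compute $K(x,z)$ with polynomially many calls to RPP.

**General setup of the construction.** Let $T_\ell=\sum_{N\le\ell}D_N$. For $1\le N\le n$, the ratio $D_{N+1}/D_N$ is at most $\mathrm{poly}(n)$. For every $N\ge1$ it is at least $8$, so

$$T_{\ell+1}\ge8T_\ell\qquad\text{and}\qquad T_\ell\le2D_\ell. \tag{9}$$

If $u\ne u'$ are strings and the shorter one has length $\ell$, then (1) gives

$$T_\ell/4\le K(u,u')\le T_\ell/2. \tag{10}$$

Let $y_\ell=a^{\ell-1}b$. In a random table, $q_0y_\ell$ is uniform and independent of the action of $a$. So $p_N(y_\ell,z)=1/N$, and

$$K(y_\ell,z)=E_{\min(\ell,n)},\qquad\text{where } E_\ell=\tfrac14\sum_{N\le\ell}D_N(1+1/N).$$

Let $\theta\in[0,T_n]$ be an integer. Divide it successively, with remainder, by $E_{n-1},E_{n-3},\dots,E_2$. This gives nonnegative integers $k_\ell$, for even $\ell$ with $2\le\ell<n$, such that

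$$\theta-E_2<\theta'\le\theta,\qquad\text{where }\theta'=\sum_\ell k_\ell E_\ell .$$

The ratios $T_n/E_{n-1}$ and $E_{\ell+2}/E_\ell$ are polynomially bounded, so $k=\sum_\ell k_\ell$ is polynomial in $n$. Put $M=32n(k+1)$, and let $J$ be the least odd integer greater than $|x|$. The sequence $S$ has three stages, and Perceptron will make a mistake on every example in it.

**Stage 1: Storing $x$.** The first example is $\langle x,-1\rangle$. Its score is $0$, so Perceptron makes a mistake. The score of $z$ becomes $-K(x,z)$.

**Stage 2: Storing the slack examples.** For $j=J,\dots,J+2M-1$ we present $y_j$ with label $(-1)^{j+1}$. Throughout Stages 1 and 2 the lengths strictly increase and the labels alternate.

Suppose that all examples so far have been stored and that the latest has length $\ell$. By (10), its contribution to the score of the next example has absolute value at least $T_\ell/4$. By (9) and (10), the earlier examples together contribute at most $T_\ell/14$ in absolute value. So Perceptron predicts the previous label and makes a mistake.

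Every slack example has $K(y_j,z)=E_n$, and the labels sum to zero. Stage 2 therefore leaves the score of $z$ unchanged.

**The effect of Stage 2 on short strings.** Let $\ell$ be even with $2\le\ell<n$, and consider a random table on $N\le\ell$ states. We have

$$p_N(y_j,y_\ell)=\frac1N+\Bigl(1-\frac1N\Bigr)\Pr\bigl[q_0a^{j-1}=q_0a^{\ell-1}\bigr].$$

Since the labels sum to zero, Stage 2 changes the score of $y_\ell$ by

$$\frac14\sum_{N\le\ell}D_N\Bigl(1-\frac1N\Bigr)\mathbf E_N[Y],\qquad\text{where } Y=\sum_{j=J}^{J+2M-1}(-1)^{j+1}\bigl[q_0a^{j-1}=q_0a^{\ell-1}\bigr].$$

Let $d$ be the length of the $a$-cycle reached from $q_0$. As $\ell-1\ge N-1$, both $q_0a^{j-1}$ and $q_0a^{\ell-1}$ lie on this cycle. They are equal exactly when $d$ divides $j-\ell$.

If $d$ is odd, these values of $j$ alternate in parity, so $Y\le1$. If $d$ is even, they are all even, so $Y\le0$. If $d=2$, then $Y=-M$. The last case includes the event that $q_0a\ne q_0$ and $q_0a^2=q_0$, which has probability $(N-1)/N^2$. Hence $\mathbf E_N[Y]\le1-M(N-1)/N^2$.

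We keep the negative term only for $N=\ell$, and note that Stage 1 also made a negative contribution. After Stage 2 the score of $y_\ell$ is thus at most

$$\frac{T_\ell}4-\frac{MD_\ell(\ell-1)^2}{4\ell^3}\;\le\;T_\ell\Bigl(\frac14-\frac{M}{32n}\Bigr)\;<\;-kT_\ell. \tag{11}$$

**Stage 3: Setting the threshold.** For each even $\ell$ with $2\le\ell<n$, we present $k_\ell$ copies of $\langle y_\ell,1\rangle$. Each of these $k$ examples raises the score of any one string $y_\ell$ by at most $1+T_\ell/2\le T_\ell$. By (11) all these scores stay negative, so every example is stored. The final score of $z$ is

$$\theta'-K(x,z).$$

The three stages use disjoint sets of lengths, so $S$ is consistent. Its total length is polynomial in $|x|$.

**Recovering $K(x,z)$.** The answer to RPP is yes exactly when $K(x,z)\le\theta'$. By (10), the answer is no for $\theta=0$ and yes for $\theta=T_n$. Bisection finds, with polynomially many calls, an integer $\theta$ for which the answer is yes while the answer for $\theta-1$ is no. Then

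$$\theta-E_2\le K(x,z)\le\theta .$$

The number $E_2$ is a constant. Fix $t$ with $2^t>E_2$. By (1), $K_N(x,z)$ is divisible by $2^{N-2}$ for $N\ge2$. So $K(x,z)\bmod2^t$ depends only on automata with at most $t+1$ states, and it can be computed by enumeration. This residue identifies $K(x,z)$ among the $E_2+1$ candidates. □(Theorem 9)

## 6. Conclusion

We have shown that the universal regular kernel is #P-complete over every alphabet with at least two letters, as Kontorovich suggested. Under SETH, enumerating automata up to renaming of states is essentially the best way to count those that accept two given strings. Asking only for Perceptron's predictions does not remove the #P-hardness. This contrasts with conjunctive features, where the additive algorithm is easy to simulate and the hardness comes from the multiplicative update.

Our reductions rely on exponentially small relative differences between kernel values. They do not limit the use of sampling when the normalized margin is large. For relative error $\gamma$, Theorem 8 leaves a gap between the lower bound of roughly $1/\gamma$ and the $1/\gamma^2$ cost of sampling. It also remains open whether the predictions of the maximum margin hypothesis for this kernel are hard to compute.
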